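# Near-Optimal Placement of Bounded-Range Power Flow Routers for Robust Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study where to install power flow controllers and routers so that a dispatch remains feasible for every renewable output in an uncertainty set. Each device is modelled as a phase shifter of range at most γ, and re-dispatch by any convex model with linearized loop constraints. For devices of equal cost, a randomized algorithm attains O(1+γ/η) times the optimal cost in expectation, provided a circulating flow of at most η radians per line is tolerated. The factor does not depend on the network or on the number of scenarios. It falls to 1+ε once γ/η is below a constant depending only on ε. The algorithm takes expected polynomial time for linear models with listed scenarios, and the order γ/η is NP-hard to improve. Unequal costs multiply γ/η by a logarithm of the cost ratio. For lossless alternating-current networks with unit voltage magnitudes and small line angles, the guarantee extends to the exact real power equations at the price of an additive number of devices.**

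## I. Introduction

Power flow controllers (PFCs) and power flow routers (PFRs) give a system operator more ways to respond to forecast errors. Lin, Li, and Leung [1] introduced them into two-stage robust dispatch. On a 24-bus system, they found that five PFRs recover most of the saving of a PFR at every bus. They left open the choice of sites when infrastructure costs are counted.

Earlier answers are of three kinds. Structural results show that ideal devices on all cycles remove the loop constraints [2], [3], but they assume unlimited range and may use far more devices than a given uncertainty set requires. Mixed-integer programs [4], [5] are exact but have no polynomial time bound. Relaxations with an ℓ₁ objective return sparse placements in experiments [6], without a guarantee. The related problem of controlling line reactances is NP-hard [7]. We know of no approximation guarantee for the placement problem.

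The difficulty is that a relaxation may spread small phase shifts over many sites. Concentrating them in a few devices changes the flows everywhere, and one placement must serve all scenarios. We show that the resulting error can be held to a constant multiple of the range of one device. Our contributions are as follows:

- For convex models with linearized loop constraints and equal device costs, we round the relaxation at O(1+γ/η) times its cost, where γ is the device range and η the permitted margin (Theorem 1). Arbitrary costs lose a logarithmic factor.
- We prove that the order γ/η is optimal unless NP = RP (Theorem 2). This settles the approximability of the equal-cost problem up to a constant factor.
- In the direct-current (DC) model, we approximate the best loadability under a budget while respecting both the budget and the line limits (Corollary 1).
- We transfer the guarantee to lossless alternating-current (AC) networks with unit voltage magnitudes, using additional devices that do not depend on the uncertainty set (Theorem 4).

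The key step is that independent randomized rounding can be repaired, for all scenarios at once, by adding few devices (Theorem 3). Its proof uses the volume method of Reis and Rothvoss [8]. Applied directly to a network, their sparsification theorem retains a number of devices proportional to the number of buses. We reduce the relevant dimension to a small fraction of the number of devices being rounded, and we avoid their exponential-time containment test.

Other borrowed ideas are random terminal sets that stop random walks early [9], bit-by-bit rounding [10], randomized rounding [11], and alternating sampling with re-optimization [12].

## II. System Model

The network is a connected graph $(\mathcal N,\mathcal E)$ with $n$ buses and $m$ arbitrarily oriented lines. Line $e$ has susceptance magnitude $b_e>0$. For $\theta\in\mathbb R^{\mathcal N}$ and $z\in\mathbb R^{\mathcal E}$, define

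$$(\nabla\theta)_{(i,k)}:=\theta_i-\theta_k,\qquad (Dz)_i:=\sum_{e=(i,k)}b_ez_e-\sum_{e=(k,i)}b_ez_e .$$

Thus $Dz$ is the vector of injections that produces the line flows $b_ez_e$.

Devices may be installed at a set $\mathcal S$ of $N$ candidate *sites*. Site $s$ lies at a bus $v(s)$ and controls a set $\mathcal E_s$ of lines incident with that bus. A PFC controls one line, and a PFR controls several. The site has cost $c_s>0$ and range $\gamma_s\le\gamma$, so it can produce the phase shifts

$$A_s:=\{\alpha\in\mathbb R^{\mathcal E}: |\alpha_e|\le\gamma_s \text{ on }\mathcal E_s,\ \alpha_e=0\text{ elsewhere}\}.$$

Each end of a line is controlled by at most two sites, for example its own PFC and the PFR of its bus. Shifts on the same line add. We model only the phase-shifting function of a device, and not its control of voltage magnitude or reactive power.

A *fractional placement* is a vector $\omega\in[0,1]^{\mathcal S}$. Its cost is $c(\omega):=\sum_sc_s\omega_s$, and its set of shifts is the Minkowski sum $A(\omega):=\sum_s\omega_sA_s$. A *placement* is a set $R\subseteq\mathcal S$, identified with its indicator $1_R$. Note that

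$$\|\alpha\|_\infty\le4\gamma\|\omega\|_\infty\quad\text{for all }\alpha\in A(\omega).\tag{1}$$

## III. Robust Placement Problem

Let $X$ be the pre-dispatch decision and $\xi\in\mathcal P_W$ the uncertain renewable output. Let $\mathcal K$ be the set of triples $(X,\xi,z)$ that some re-dispatch allows when the loop constraints are ignored. It encodes power balance, reserves, line limits, and any cap on the operating cost.

**Definition 1.** *A fractional placement $\omega$ is $\eta$-feasible for $X$ if, for every $\xi\in\mathcal P_W$, there are $z,d,\theta$, and $\alpha\in A(\omega)$ with*

$$(X,\xi,z)\in\mathcal K,\qquad Dd=0,\qquad\|d\|_\infty\le\eta,\qquad z+d=\nabla\theta+\alpha.\tag{2}$$

The case $\eta=0$ is ordinary robust feasibility. In the DC model, a margin $\eta$ leaves all injections exact and lets line $e$ exceed its limit by at most $\eta b_e$.

For the conic model of [1], take $z_e$ to be the imaginary part of the product of one terminal voltage and the conjugate of the other. The last condition in (2) is then the linearized loop constraint of [1], with the finite device range retained. The circulation $d$ preserves every real power balance and perturbs the other constraints in proportion to $\eta$.

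**Assumption 1.** *The set $\mathcal K$ is compact and convex, $\mathcal P_W$ is a polytope, and some fractional placement is 0-feasible.*

Let OPT be the least cost of a placement that is 0-feasible for some $X$. The relaxation

$$\mathrm{LP}:=\min\{c(\omega):\omega\in[0,1]^{\mathcal S}\text{ is 0-feasible for some }X\}\tag{3}$$

satisfies $\mathrm{LP}\le\mathrm{OPT}$. Condition (2) is jointly convex in all of its variables. It therefore suffices to impose it at the vertices of $\mathcal P_W$, and (3) can be solved by column-and-constraint generation [1], [13].

We call an instance *explicit* if $\mathcal K$ is given by a linear system, possibly with auxiliary variables, and $\mathcal P_W$ is the convex hull of a list of scenarios. Then (3) is a linear program of polynomial size.

With $C$ a sufficiently large absolute constant, define

$$\Lambda:=1+\log_2\min\{N,\ c_{\max}/c_{\min}\},\qquad \kappa(\varepsilon):=C\varepsilon^{-2}\ln^2(e/\varepsilon).$$

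For equal costs, $\Lambda=1$.

**Theorem 1.** *Under Assumption 1, let $\omega$ be 0-feasible for $X$, and let $\varepsilon\in(0,1]$ and $\eta>0$. Put $\lambda:=\max\{1,\kappa(\varepsilon)\Lambda\gamma/\eta\}$. Algorithm 1 returns a placement $R$ that is always $\eta$-feasible for the same $X$, and*

$$\mathbb E\,c(R)\le(1+\varepsilon)\lambda\,c(\omega).$$

*In expectation it solves $O(\log(2\lambda Nc_{\max}/c_{\min}))$ convex problems of the form (3), with a margin and some sites fixed. On explicit instances it takes expected polynomial time.*

Starting from an optimum of (3) gives $\mathbb E\,c(R)\le(1+\varepsilon)\lambda\,\mathrm{OPT}$. Since $X$ is unchanged, the same factor applies to the sum of the investment cost and any nonnegative convex cost of $X$.

**Theorem 2.** *Fix $\gamma/\eta\ge16$. Unless P = NP, no polynomial-time algorithm always finds an $\eta$-feasible placement of cost at most $(\gamma/(4\eta)-3)\,\mathrm{OPT}$. The same holds for the expected cost of randomized algorithms unless NP = RP. This is so even in the DC model with one scenario, fixed injections, a unit-cost PFC site on each line, and all limits on $|z_e|$ in $[\gamma/2,4\gamma]$.*

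Theorem 1 is proved in Section IV, and Theorem 2 in Section V-C.

## IV. Solution Approach

We measure a vector of shifts by the bus angles that it induces:

$$\|\alpha\|_*:=\min\{\|\theta\|_\infty: D(\nabla\theta+\alpha)=0\}.$$

This is a seminorm. We say that $\omega'$ *covers $\omega$ within $\Delta$* if every $\alpha\in A(\omega)$ has some $\alpha'\in A(\omega')$ with $\|\alpha'-\alpha\|_*\le\Delta$. The errors $\Delta$ add when covers are composed or summed. Covering does not refer to scenarios, yet it preserves feasibility.

**Lemma 1.** *Let $\omega_0+\omega$ be $\eta$-feasible for $X$. Suppose that $\omega'$ covers $\omega$ within $\Delta$, and that all entries of $\omega$ and $\omega'$ are at most $a$. Then $\omega_0+\omega'$ is $(\eta+2\Delta+8a\gamma)$-feasible for $X$.*

*Proof:* Write the shift in (2) as $\alpha_0+\alpha$ with $\alpha_0\in A(\omega_0)$ and $\alpha\in A(\omega)$. Choose $\alpha'\in A(\omega')$ and $\vartheta$ with $\|\vartheta\|_\infty\le\Delta$ and $D(\nabla\vartheta+\alpha'-\alpha)=0$. Add $\nabla\vartheta+\alpha'-\alpha$ to $d$, add $\vartheta$ to $\theta$, and apply (1). ∎

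### A. Reduction to Low Rank

Consider the random walk that leaves each bus along line $e$ with probability proportional to $b_e$. For $T\subseteq\mathcal N$, let $h_T(u,v)$ be the probability that the walk from $u$ visits $v$ no later than its first visit to $T$. Put $H(p):=(2+\ln(1/p))/p$.

**Lemma 2.** *For every $W\subseteq\mathcal N$ and $p\in(0,1/2]$, there is a nonempty $T$ with $|T|\le1+2p|W|$ and*

$$\sum_{v\in W}h_T(u,v)\le H(p)\quad\text{for all }u\in\mathcal N.$$

*Proof:* Mark each bus of $W$ independently with probability $p$. For a walk from $u\in W$, let $Y$ count the distinct buses of $W$ visited up to and including the first marked one. If there is no mark, $Y=|W|$.

The marks are independent of the walk, so $\Pr(Y>j)\le(1-p)^j$ and $\mathbb E(Y-j)_+\le(1-p)^j/p$. Let $y(u):=\mathbb E[Y\mid\text{marks}]$ and $j:=\lceil p^{-1}\ln(1/p)\rceil$. The inequalities of Jensen and Markov give

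$$\Pr\big(y(u)>H(p)\big)\le\Pr\big(y(u)>j+1/p\big)\le(1-p)^j\le p .$$

Let $T$ consist of the marked buses, the buses $u\in W$ with $y(u)>H(p)$, and one arbitrary bus. Then $\mathbb E|T|\le1+2p|W|$.

For $u\in T$ the sum in the statement is at most 1. For $u\in W\setminus T$ it is at most $y(u)\le H(p)$, because enlarging the stopping set shortens the walk. For any other $u$, apply the strong Markov property at the first visit to $W$. ∎

**Lemma 3.** *For every $U\subseteq\mathcal S$ and $p\in(0,1/2]$, there is a linear map $\Phi$ on $\mathbb R^{\mathcal E}$, of rank at most $2p|U|$, such that*

$$\alpha\in A(1_U),\ \ \Phi\alpha=0\quad\Longrightarrow\quad\|\alpha\|_*\le4\gamma H(p).$$

*Moreover, $\|\alpha\|_*\le\gamma$ for every site $s$ and every $\alpha\in A_s$.*

*Proof:* Take $T$ from Lemma 2 with $W:=\{v(s):s\in U\}$. Given $\alpha$, let $\theta$ vanish on $T$ and solve $D(\nabla\theta+\alpha)=0$ outside $T$. Let $\Phi\alpha$ be the restriction of $D(\nabla\theta+\alpha)$ to $T$. Its entries sum to zero, so $\Phi$ has rank at most $|T|-1$. If $\Phi\alpha=0$, then $\|\alpha\|_*\le\|\theta\|_\infty$.

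For $u\notin T$, let $G_u$ be the potential of a unit current from $u$ to the grounded set $T$. Let $i^u_e:=b_e(\nabla G_u)_e$ be its line currents. Summation by parts gives

$$\theta_u=\langle\theta,D\nabla G_u\rangle=\langle D\nabla\theta,G_u\rangle=-\sum_e\alpha_e\,i^u_e.\tag{4}$$

We claim that

$$\sum_{e\ni v}|i^u_e|\le2h_T(u,v)\quad\text{for every bus }v.\tag{5}$$

Recall that a unit current divides among the grounded buses according to the hitting probabilities of the walk [14, Ch. 2]. This proves (5) for $v\in T$, where all currents flow inward. For $v=u$, all currents flow outward and total 1.

For any other $v$, write $G_u=G'_u+h_T(u,v)G_v$, where $G'_u$ is the potential with $T\cup\{v\}$ grounded. The first term sends a total current $h_T(u,v)$ into $v$, and the second sends the same total out of $v$. This proves (5).

Each line end belongs to at most two sites. Hence (4) and (5) give $|\theta_u|\le4\gamma\sum_{v\in W}h_T(u,v)\le4\gamma H(p)$.

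For the last assertion, take $T=\{v(s)\}$. Then $\Phi=0$, and the currents into $v(s)$ total 1, so (4) gives $|\theta_u|\le\gamma$. ∎

### B. Random Halving

We use the following result [8, Lemma 18]. Let $f:[-1,1]^U\to\mathbb R_{\ge0}$ be convex in each coordinate separately and not identically zero. Suppose that $f(\rho w)=\rho^tf(w)$ for all $w\in\{-1,1\}^U$ and $\rho\in[0,1]$. Then $f(w)>0$ for at least a fraction $e^{-2t}$ of the sign vectors $w$.

Reis and Rothvoss apply this to sums of segments. A PFR contributes a polytope, so we verify the hypotheses in that generality.

**Lemma 4.** *Let $Q_s$, $s\in U$, be origin-symmetric polytopes in a space of dimension at most $t$. Call $U_+\subseteq U$ good if*

$$\sum_{s\in U\setminus U_+}Q_s\subseteq\sum_{s\in U_+}Q_s .$$

*A uniformly random subset of $U$ can be made good by adding at most $\sqrt{t|U|}$ elements in expectation.*

*Proof:* We may assume that the $Q_s$ span $\mathbb R^t$ and that $t\ge1$. Let $\psi_s$ be the support function of $Q_s$. For $w\in\mathbb R^U$, define

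$$P(w):=\Big\{u:\langle u,y\rangle\le\sum_sw_s\psi_s(y)\ \text{ for all }y\Big\},\qquad f(w):=\operatorname{vol}P(w).$$

The set $P(w)$ is a symmetric polytope or is empty. The function $f$ is monotone, positively homogeneous of degree $t$, and positive at the all-ones vector.

Write $P\ominus Q:=\{u:u+Q\subseteq P\}$. We first show that, for symmetric polytopes $P$ and $Q$,

$$\operatorname{vol}(P+Q)+\operatorname{vol}(P\ominus Q)\ge2\operatorname{vol}P.\tag{6}$$

Assume $\operatorname{vol}P>0$. Let $F_j$ be the facets of $P$, with outer unit normals $\nu_j$, and let $q_j\in Q$ maximize $\langle\nu_j,\cdot\rangle$. Put $M:=\sum_j\operatorname{vol}_{t-1}(F_j)\langle\nu_j,q_j\rangle$. This is the linear coefficient of the polynomial $r\mapsto\operatorname{vol}(P+rQ)$, whose coefficients are nonnegative [15, Sec. 5.1]. Hence $\operatorname{vol}(P+Q)\ge\operatorname{vol}P+M$.

If $u\in P\setminus(P\ominus Q)$, take the largest $r<1$ with $u+rQ\subseteq P$. Then $u+rq_j\in F_j$ for some $j$. So the prisms $F_j-[0,1]q_j$ cover $P\setminus(P\ominus Q)$, and their total volume is $M$. This proves (6).

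For $r>0$, we have $P(w+r1_{\{s\}})\supseteq P(w)+rQ_s$ and $P(w-r1_{\{s\}})=P(w)\ominus rQ_s$. By (6), $f$ is midpoint convex in each coordinate. Being monotone, it is convex in each coordinate.

If $f(w)>0$ at a sign vector $w$, then $0\in P(w)$. Thus $\sum_sw_s\psi_s\ge0$, and $\{s:w_s=1\}$ is good. By the cited result, at least a fraction $e^{-2t}$ of all subsets are good.

Let $Z$ be the Hamming distance from a uniformly random subset to the family of good sets. The bounded differences inequality [16] gives

$$e^{-2t}\le\Pr(Z=0)\le\exp\big(-2(\mathbb EZ)^2/|U|\big),$$

so $\mathbb EZ\le\sqrt{t|U|}$. Supersets of good sets are good, so only additions are needed. ∎

### C. Repair of Randomized Rounding

**Theorem 3.** *Let $\omega\in[0,1]^{\mathcal S}$ and $\delta\in(0,1]$. Let $R$ contain each site $s$ independently with probability $\omega_s$. There is a set $R'\subseteq\operatorname{supp}\omega$, depending on $R$, such that $\mathbb E\,c(R')\le\delta c(\omega)$ and $R\cup R'$ always covers $\omega$ within $K\gamma$. Here $K=K(\delta)=O(\Lambda\delta^{-2}\ln^2(e/\delta))$, with an absolute implied constant.*

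*Proof:* Discard the sites with $\omega_s=0$. We first treat unit costs.

Round $\omega$ up to a vector $\omega^J$ of multiples of $2^{-J}$, with $J$ so large that $\|\omega^J\|_1\le(1+\delta/8)\|\omega\|_1$. Toss an independent fair coin for every site and every level $j=J,\dots,1$. Put $p_j:=(\delta/30)^2\,2^{-j/2}$.

At level $j$, let $U$ be the set of sites where $\omega^j$ is an odd multiple of $2^{-j}$. Take $\Phi$ from Lemma 3 for $U$ and $p_j$, and put $Q_s:=\Phi A_s$. Let $U_+$ be the set of sites of $U$ whose level-$j$ coin shows heads, enlarged to a good set as in Lemma 4. Put $U_-:=U\setminus U_+$ and

$$\omega^{j-1}:=\omega^j+2^{-j}(1_{U_+}-1_{U_-}).$$

The entries of $\omega^{j-1}$ are multiples of $2^{-(j-1)}$ in $[0,1]$. Hence $\omega^0$ is the indicator of a set $Y$.

*Error.* Any $\alpha\in A(\omega^j)$ can be written as $\alpha_0+2^{-j}a$, with $\alpha_0\in A(\omega^j-2^{-j}1_{U_-})$ and $a\in A(1_{U_-})$. Since $U_+$ is good, some $a'\in A(1_{U_+})$ has $\Phi a'=\Phi a$. Then $\alpha_0+2^{-j}a'\in A(\omega^{j-1})$, and $a'-a\in A(1_U)$ lies in the kernel of $\Phi$.

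By Lemma 3, $\omega^{j-1}$ covers $\omega^j$ within $2^{2-j}\gamma H(p_j)$. Therefore $Y$ covers $\omega$ within

$$4\gamma\sum_{j\ge1}2^{-j}H(p_j)=O\big(\gamma\,\delta^{-2}\ln(e/\delta)\big).$$

*Size.* Lemma 4 adds at most $|U|\sqrt{2p_j}$ sites in expectation, and $2^{-j}|U|\le\|\omega^j\|_1$. Hence

$$\mathbb E\|\omega^{j-1}\|_1\le(1+2\sqrt{2p_j})\,\mathbb E\|\omega^j\|_1.$$

Since $\sum_{j\ge1}2\sqrt{2p_j}\le\delta/2$, we obtain $\mathbb E|Y|\le e^{5\delta/8}\|\omega\|_1\le(1+\delta)\|\omega\|_1$.

*Coupling.* Run a second process from $\omega^J$ with the same coins and no enlargement. Rounding up and rounding down are monotone maps, so this process never exceeds the first. Its coordinates are independent martingales. It therefore ends at a subset of $Y$ that contains each site independently with probability $\omega^J_s\ge\omega_s$.

Thinning this subset gives a set $R\subseteq Y$ with the required law, and $\mathbb E|Y\setminus R|\le\delta\|\omega\|_1$. Choosing for each $R$ a smallest valid completion $R'$ can only do better.

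*General costs.* Put every site with $c_s\le\delta c(\omega)/(2N)$ into $R'$, at a total cost of at most $\delta c(\omega)/2$. Sites with $c_s>Nc(\omega)$ have $\omega_s<1/N$. By the last assertion of Lemma 3, the zero vector covers their part of $\omega$ within $\gamma$.

The remaining costs have ratio at most $\min\{c_{\max}/c_{\min},\,2N^2/\delta\}$. Split these sites into $O(\Lambda\ln(e/\delta))$ classes, within each of which costs differ by a factor of at most two. Apply the unit-cost result to each class with $\delta/4$. The repairs cost at most $\delta c(\omega)/2$ in expectation, and the errors add. ∎

### D. Sample-and-Resolve Algorithm

We do not know how to compute $R'$ efficiently, and we do not need to. Its existence shows that, after sampling, the relaxation has a much cheaper solution, which a convex solver will find.

Set $\delta:=\varepsilon/4$ and $K:=K(\delta)$. The constant $C$ is chosen so that $\kappa(\varepsilon)\Lambda\ge4K+26$.

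---

**Algorithm 1** Robust Placement by Sampling and Re-Solving

**Input:** A fractional placement $\omega$ that is 0-feasible for $X$, and the parameters $\lambda$ and $K$.

**Initialize** $I_0\leftarrow\emptyset$, $\omega^0\leftarrow\omega$, and $\eta_0\leftarrow0$.

**For** $r=0,1,2,\dots$, with $\lambda_r:=2^r\lambda$:

1) *Stop:* If $\|\omega^r\|_1\le1/\lambda$, return $I_r$.
2) *Sample:* Form $I_{r+1}$ by adding to $I_r$ each site $s$ independently with probability $\min\{1,\lambda_r\omega^r_s\}$.
3) *Re-solve:* Set $\eta_{r+1}\leftarrow\eta_r+(2K+8)\gamma/\lambda_r$. Let $\omega^{r+1}$ be a cheapest fractional placement, zero on $I_{r+1}$, such that $1_{I_{r+1}}+\omega^{r+1}$ is $\eta_{r+1}$-feasible for $X$.

---

*Proof of Theorem 1:* Suppose that $1_{I_r}+\omega^r$ is $\eta_r$-feasible, as it is for $r=0$. Sites with $\lambda_r\omega^r_s\ge1$ are installed with certainty. Let $\omega'$ be the restriction of $\omega^r$ to the other sites.

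Apply Theorem 3 to $\lambda_r\omega'$, with $R$ the set sampled from these sites in Step 2. After scaling, $\lambda_r^{-1}1_{R\cup R'}$ covers $\omega'$ within $K\gamma/\lambda_r$. Lemma 1 with $a=1/\lambda_r$ shows that $\lambda_r^{-1}1_{R'\setminus R}$ is feasible in Step 3. Hence Step 3 is well defined, and

$$\mathbb E\big[c(\omega^{r+1})\mid I_r,\omega^r\big]\le\lambda_r^{-1}\,\mathbb E\,c(R')\le\delta\,c(\omega^r).$$

Setting $\omega^r=0$ after termination, we get $\mathbb E\,c(\omega^r)\le\delta^rc(\omega)$. The expected cost of the output is thus at most

$$\sum_{r\ge0}\lambda_r\delta^rc(\omega)=\frac{\lambda c(\omega)}{1-2\delta}\le(1+\varepsilon)\lambda c(\omega).$$

In every round, $\eta_r\le(4K+16)\gamma/\lambda$. At termination, Lemma 3 shows that the zero vector covers $\omega^r$ within $\gamma/\lambda$. By Lemma 1, dropping $\omega^r$ adds at most $10\gamma/\lambda$ to the margin. The total is at most $(4K+26)\gamma/\lambda\le\eta$.

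Finally, the algorithm continues in round $r$ only if $c(\omega^r)>c_{\min}/\lambda$. By Markov's inequality, this has probability at most $\lambda\delta^rNc_{\max}/c_{\min}$, which gives the bound on the number of rounds. On explicit instances, each round solves one linear program of polynomial size. ∎

## V. Case Studies

### A. Loadability Under a Budget

Consider the DC model with limits $|z_e|\le\sigma_e$, and put $\sigma:=\min_e\sigma_e>0$. Let $\mathcal P\ne\{0\}$ be the convex hull of a list of balanced injection vectors. The *loadability* $t(R)$ is the largest $t$ such that $R$ can carry every injection in $t\mathcal P$ within the limits.

**Corollary 1.** *Given a budget $\beta>0$ and $\varepsilon\in(0,1)$, one can find a placement $R$, in expected time polynomial in the input size and $1/\varepsilon$, with $c(R)\le\beta$ and*

$$t(R)\ge\frac{1-\varepsilon}{1+\kappa(\varepsilon)\Lambda\gamma/\sigma}\ \max_{c(R^*)\le\beta}t(R^*).$$

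*Proof:* Maximize $t$ over fractional placements $\omega$ with $c(\omega)\le\beta$, which is a linear program. By scaling, $(1-\varepsilon)\omega$ carries $(1-\varepsilon)t\mathcal P$. Apply Theorem 1 to it with $\eta=\kappa(\varepsilon)\Lambda\gamma$, so that $\lambda=1$.

The expected cost is at most $(1-\varepsilon^2)\beta$. Each run therefore meets the budget with probability at least $\varepsilon^2$, and we repeat until one does. Dividing all injections, angles, and shifts by $1+\eta/\sigma$ restores the line limits. ∎

For equal costs and $\gamma=O(\sigma)$, this is a constant-factor approximation. With a suitable $\varepsilon$, the factor tends to one as $\gamma/\sigma\to0$, uniformly over all networks.

### B. Lossless AC Networks

Let the lines be lossless, with all voltage magnitudes held at one by local reactive support. A line with angle $\varphi_e\in[-\pi/2,\pi/2]$ carries the real power $b_e\sin\varphi_e$. We therefore call a placement *AC $\eta$-feasible* if (2) holds with its last condition replaced by

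$$\arcsin(z+d)=\nabla\theta+\alpha,$$

entrywise. Let $\mathrm{OPT}_{AC}$ be the least cost of an AC 0-feasible placement, assumed to exist.

Suppose that $\|z\|_\infty\le\bar\sigma$ on $\mathcal K$ and that $\bar\sigma+2\eta\le1$. Put $\tau:=(\bar\sigma+2\eta)^3$ and $\mu:=\min\{\gamma,\eta\}$.

**Theorem 4.** *Let $\mathcal K$ be compact and convex, let $\mathcal P_W$ be a polytope, and suppose $2\tau\le\gamma$. There is a set $B$ of $O(n\tau/\mu)$ additional PFRs of range $\gamma$, depending only on the network and on $\tau,\gamma,\eta$, with the following property. Algorithm 1, applied to a convex relaxation, returns $R$ with*

$$\mathbb E\,c(R)\le(1+\varepsilon)\lambda\,\mathrm{OPT}_{AC},$$

*and $R$ together with $B$ is AC $2\eta$-feasible over all of $\mathcal P_W$.*

*Alternatively, $B$ may be a set of $O(m(\tau/\mu)\log^2m)$ PFCs, found in polynomial time with success probability at least $2/3$.*

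The devices of $B$ act in series with those of $R$. We do not claim that the smaller set $B$ can be found in polynomial time.

*Proof:* We require of $B$ that, whenever $\|g\|_\infty\le2\tau$, the set

$$F(g):=\{d':Dd'=0,\ \|d'\|_\infty\le\eta,\ d'+g\in\nabla\mathbb R^{\mathcal N}+A(1_B)\}$$

is nonempty.

*Existence of $B$.* Take a unit-cost PFR site at every bus, with range $\gamma':=\min\{\gamma,\eta/(2K(1)+8)\}$. If $2\tau>\gamma'$, install PFRs of range $\gamma$ at all buses and use $d'=0$.

Otherwise, apply Theorem 3 with $\delta=1$ to the constant vector $2\tau/\gamma'$, whose set of shifts contains every such $g$. Some outcome $B$ has $|B|\le4n\tau/\gamma'$. For each $g$ it supplies $\alpha'$ and $\vartheta$ such that $d':=\nabla\vartheta+\alpha'-g$ has $Dd'=0$ and $\|d'\|_\infty\le(2K(1)+8)\gamma'\le\eta$.

*Relaxation.* Put $\mathcal K':=\{(X,\xi,z+g_0):(X,\xi,z)\in\mathcal K,\ \|g_0\|_\infty\le\tau\}$. Since $|\arcsin x-x|\le|x|^3$ on $[-1,1]$, every AC 0-feasible placement is 0-feasible for $\mathcal K'$. Theorem 1, applied to an optimum of (3) for $\mathcal K'$, gives $R$ with the stated cost. For each $\xi$ it also gives

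$$z+g_0+d=\nabla\theta+\alpha,\qquad\alpha\in A(1_R).$$

*Exact solution.* For $\|d'\|_\infty\le\eta$, define $g(d'):=\arcsin(z+d+d')-(z+d+d')-g_0$. Then $\|g(d')\|_\infty\le2\tau$. The correspondence $d'\mapsto F(g(d'))$ on the cube $[-\eta,\eta]^{\mathcal E}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $d'$. At that point,

$$\arcsin(z+d+d')=\nabla\theta+\alpha+d'+g(d')\in\nabla\mathbb R^{\mathcal N}+A(1_R)+A(1_B).$$

This is AC feasibility with the circulation $d+d'$.

*Efficient choice of $B$.* We use the following result of Cohen and Peng [17]. Vectors $a_e$ of rank $t$ have $\ell_1$ Lewis weights $w_e$, which sum to $t$ and can be approximated in polynomial time. Let $\pi_e\ge C'w_e\ln M$, where $M=\sum_e\pi_e$ is an integer and $C'$ is a large constant. Draw $M$ independent indices with probabilities $\pi_e/M$, and let $y_e$ be the number of draws of $e$ divided by $\pi_e$. With probability at least $9/10$,

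$$\sum_e|\langle a_e,x\rangle|\le2\sum_ey_e|\langle a_e,x\rangle|\quad\text{for all }x.\tag{7}$$

Assume $m\ge2$, and put $p:=C_1(\tau/\mu)\ln m$ for a large constant $C_1$. If $p>1/2$, equip every line. If $p<1/m$, take $B=\emptyset$, since $\|g\|_*\le2\tau m$ by Lemma 3.

Otherwise, construct $T$ as in Lemma 2 with $W=\mathcal N$, and let $a_e$ be the columns of the map $\Phi$ in Lemma 3. By Markov's inequality, its rank is $O(pm)$ with probability at least $9/10$. Choose $\pi_e\ge p+C''w_e\ln m$ with $M=O(pm\log m)$, and let $B$ be the set of lines drawn.

By (7), each $g$ has some $\alpha'$ with $\Phi\alpha'=\Phi g$ and $|\alpha'_e|\le4\tau y_e$. Each of the quantities $y_e$ and $\sum_ey_e|i^u_e|$ is a sum of independent terms in $[0,1/p]$. By (5), its mean is at most $H(p)=O(p^{-1}\ln m)$. Chernoff bounds make all of them $O(p^{-1}\ln m)$ with probability at least $9/10$.

By (4), both $\|\alpha'\|_\infty$ and $\|\alpha'-g\|_*$ are then $O(\mu/C_1)$, and so is $\tau$. For large $C_1$, this gives $\alpha'\in A(1_B)$ and $F(g)\ne\emptyset$. ∎

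When $\gamma$ and $\eta$ are comparable to $\bar\sigma$, the additional PFRs occupy an $O(\bar\sigma^2)$ fraction of the buses.

### C. Worst-Case Networks

*Proof of Theorem 2:* Scale so that $\gamma=1$. Let $r$ be the largest integer below $1/(4\eta)$, so that $r\ge3$. Minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant factor below $r-1$ [18], and $r-1>1/(4\eta)-3$.

Given such a hypergraph, of maximum degree $\Delta$, create a reference bus $o$, a bus for each vertex $v$, and a bus for each hyperedge $f$. Inject $2r$ at every $f$ and withdraw the total at $o$. Use the following lines.

| Line | Susceptance | Limit |
|---|---|---|
| $(v,o)$ | $20r\Delta$ | $4$ |
| $(f,v)$ for $v\in f$ | $1$ | $4$ |
| $(f,o)$ | $r$ | $1-3/(8r)$ |

Set $\theta_o=0$, and let $z=\nabla\theta+\alpha$ denote the actual line angles. Power balance at $v$ gives

$$20r\Delta\,z_{vo}=\sum_{f\ni v}z_{fv}.\tag{8}$$

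If no line at $f$ is shifted, power balance at $f$ gives

$$z_{fo}=\theta_f=1+\frac1{2r}\sum_{v\in f}\theta_v.\tag{9}$$

Given a vertex cover, set $\alpha_{vo}=1$ at its vertices and all other shifts to zero. Put $\Theta:=\max_v|\theta_v|$. By (9), $|z_{fv}|\le1+3\Theta/2$. By (8), $\Theta\le1+(1+3\Theta/2)/(20r)$, so $\Theta\le2$. Consequently $|z_{fv}|\le4$ and $|z_{vo}|\le1/(5r)$.

Every hyperedge contains a shifted vertex, so (9) gives

$$0\le\theta_f\le1-\frac1{2r}+\frac1{10r}\le1-\frac3{8r}.$$

Thus OPT is at most the size of a minimum cover.

Conversely, take an $\eta$-feasible placement. For each equipped line $(v,o)$, select $v$. For each equipped line at a bus $f$, select any vertex of $f$. Since $|z_{fv}|\le4+\eta\le5$, (8) gives $|z_{vo}|\le1/(4r)$ for all $v$.

If a hyperedge $f$ contained no selected vertex, then $\theta_v=z_{vo}$ for all $v\in f$, and (9) would give $z_{fo}\ge1-1/(8r)$. This exceeds the limit by at least $1/(4r)>\eta$. So the selected vertices form a cover no larger than the placement.

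For randomized algorithms, Markov's inequality turns the bound on the expected cost into a cover within a factor below $r-1$ with constant probability. ∎

The logarithmic dependence on the costs in Theorem 3 is also necessary.

**Proposition 1.** *For every integer $J\ge1$, there is an instance with $\Lambda=J$ and a fractional placement $\omega$ such that no placement of cost at most $\frac32c(\omega)$ covers $\omega$ within less than $\gamma J/48$.*

*Proof:* Take a complete binary tree of depth $J$, and join the two children of each internal node by a further line. All susceptances are one. Each further line has a PFC site of range $\gamma$ and cost $2^{-j}$, where $j$ is the depth of the parent. A shift $a$ on that line puts the children at angles $\pm a/3$ relative to the parent. Let $\omega\equiv1/2$, so that $c(\omega)=J/2$.

Fix $Y$ with $c(Y)\le3J/4$. Draw the entries of $\alpha\in A(\omega)$ independently and uniformly from $\{\pm\gamma/2\}$. Let $\alpha'\in A(1_Y)$ be any response, and consider the angles induced by $\alpha'-\alpha$.

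Descend from the root. At a node whose site is in $Y$, move to a child chosen by a fair coin, which gains nothing in expectation. At any other node, move to the child with the larger angle, which gains $\gamma/6$.

Averaged over $\alpha$, the path is uniform, so it meets $J-c(Y)\ge J/4$ unequipped nodes in expectation. Hence, for some $\alpha$, every response leaves two angles that differ by at least $\gamma J/24$. Then $\|\alpha'-\alpha\|_*\ge\gamma J/48$. ∎

## VI. Conclusions

For bounded-range devices of equal cost and linearized loop constraints, the approximability of robust placement on explicit instances is $\Theta(1+\gamma/\eta)$, unless NP = RP. The upper bound is attained by sampling from the convex relaxation and re-solving it a logarithmic number of times. It does not deteriorate as the network or the uncertainty set grows.

The absolute constants are large and have not been optimized, so the bounds describe scaling and are not design values for a small system. The exact AC guarantee is limited to lossless lines with unit voltage magnitudes and carries an additive term. Extensions to lossy AC networks, voltage-magnitude control, and line outages remain open.
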